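# Instance-Optimal Divergence Estimation for Finite-Alphabet Sources of Bounded Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately the divergence rate $D(q\|p)$ can be estimated from independent length-$n$ realizations of two finite-memory sources. The memory length is unrestricted. The transition probabilities are bounded away from zero and have bounded variation in the context order of the Burrows–Wheeler transform. We give a block-sorting estimator that needs neither bound and whose error is of order at most $r_n$ in probability, for an explicit rate $r_n$ depending on the pair. Conversely, if the divergence is bounded away from zero, then $p$ can be perturbed, within a slightly larger class, so that the divergence moves by order $r_n$ and no test reliably detects the change. For fixed distinct sources in the class, $r_n\asymp n^{-1/\sigma}$, where $\sigma>2$ solves a Perron root equation and can be arbitrarily large. Entropy, in contrast, can be estimated at rate $\sqrt{(\ln n)/n}$ throughout the class. Two binary examples show that the estimators of Cai, Kulkarni and Verdú lose a power of $n$: uniform segmentation at a fixed pair of sources, and basic context tree weighting along a sequence of pairs.**

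***Index Terms*—Bounded variation, Burrows–Wheeler transform, confidence intervals, context tree weighting, divergence estimation, lower bounds, Markov sources.**

## I. Introduction

Several universal estimators of the divergence between sources with memory are known to be consistent. Much less is known about how long the realizations must be before an estimate can be trusted.

We observe a realization $\boldsymbol x$ of a source $p$ and an independent realization $\boldsymbol z$ of a source $q$, each of length $n$. The goal is to estimate the divergence rate $D(q\|p)$.

Ziv and Merhav [1] gave a consistent estimator for Markov sources based on cross parsing. Barnfield, Grondin, Pozzoli and Raquépas extended their theorem beyond the Markov case [2], [3]. Cai, Kulkarni and Verdú [4] proved consistency of two other estimators. One applies the Burrows–Wheeler transform (BWT) jointly to both realizations and cuts the output into segments holding equally many symbols of $\boldsymbol x$. The other evaluates $\boldsymbol z$ under a frozen context tree weighting (CTW) model [5] of $\boldsymbol x$. No rate is given for either, although the related entropy estimator [6] converges at rate $n^{-1/2}$ up to a logarithm.

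Minimax rates are known for memoryless sources on large alphabets with a bounded likelihood ratio [7], [8]. For sources with memory, the likelihood ratio between long contexts is unbounded. In this respect the closest work is that of Mou, Ding, Wainwright and Bartlett [9], on linear functionals of a regression function from independent samples without overlap. They prove a local lower bound for convex symmetric classes and attain it for reproducing kernel Hilbert spaces. Related effects of singular designs appear in [10].

Block sorting works because the conditional law changes little along its output. We take the total amount of this change as the measure of a source's complexity. For sources in which it is bounded, and whose transition probabilities are bounded below, we prove the following.

- Segmenting by $\boldsymbol z$ instead of $\boldsymbol x$, with a simple rule for the number of segments, gives error $O(r_n)$ in probability for an explicit $r_n=r_n(p,q)$. The selected number of segments has order $1/r_n$, so it also supplies an error bar (Theorem 1).
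- At every pair with divergence bounded away from zero, $r_n$ is optimal up to a constant against one nearby alternative in a slightly larger class (Theorem 2).
- For fixed $p\ne q$, $r_n\asymp n^{-1/\sigma}$ with $\sigma>2$ (Theorem 3). If $p$ is a fair coin and $q$ is a coin with heads probability $0.9$, then $\sigma\approx6.58$.
- Both estimators of [4] can be polynomially slower than $r_n$ (Theorems 4 and 5).

The lower bound concerns uniform guarantees. Consistent order selection [11] followed by plug-in has error $O_P(n^{-1/2})$ at each fixed pair, but Theorem 2 shows that this accuracy cannot be certified over the class. Unlike [4], we assume independent realizations and exclude zero transition probabilities.

The use of a hardest two-point subproblem comes from Donoho and Liu [12], and its use as a benchmark for each instance from Cai and Low [13]. The passage to confidence intervals follows Low [14].

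Section II describes the estimator and Section III analyzes it. Section IV proves the lower bound and computes the exponent. Section V treats the estimators of [4].

## II. Divergence Estimator Via Segmentation by $\boldsymbol z$

### A. Sources of Bounded Variation

Let $\chi$ be a finite ordered alphabet with $|\chi|\ge2$. A *context* is a sequence $\omega=\omega_1\omega_2\cdots\in\chi^{\mathbb N}$, with the most recent symbol first. Contexts are ordered lexicographically, and an *interval* is an order-convex set of contexts. The cylinder $[s]$ of contexts beginning with a word $s$ is an interval. So is $sI=\{s\omega:\omega\in I\}$ when $I$ is one.

A source $p$ is given by positive laws $p_\omega=p(\cdot|\omega)$ that depend on finitely many symbols of $\omega$. All sources are stationary, and $\mu$ and $\nu$ denote the laws of the context under $p$ and $q$. In nats,
$$D(q\|p)=\int D(q_\omega\|p_\omega)\,d\nu(\omega).$$

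With $\|\cdot\|$ the total variation distance, let
$$v(p)=\sup_{\omega^0<\dots<\omega^m}\ \sum_{j=1}^m\|p_{\omega^j}-p_{\omega^{j-1}}\|.$$
Define $v(f)$ likewise for real functions. The class $\mathcal M(\delta,V)$ consists of the sources of any finite order with $p(a|\omega)\ge\delta$ for all $a,\omega$ and $v(p)\le V$. A tree source with $K$ states has $v(p)\le K-1$. The class also contains sources with arbitrarily many states whose neighboring laws are close.

Write $\operatorname{osc}_Ip=\sup_{\omega,\omega'\in I}\|p_\omega-p_{\omega'}\|$. These oscillations sum to at most $V$ over disjoint intervals. With $\xi=1-\delta$,
$$\delta^{|s|}\mu(I)\le\mu(sI)\le\xi^{|s|}\mu(I),\qquad\sum_{a\in\chi}\mu(aI)=\mu(I).\tag{1}$$
In particular, $\mu$ has no atoms. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $|\chi|,\delta,V$, and may change from line to line.

### B. The Estimator

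We observe $X_{1-L}^n$ and $Z_{1-L}^n$, where the first $L=\lceil\ln^2n\rceil$ symbols serve only as context. Let $U_i=X_{i-1}X_{i-2}\cdots$ and $U_i'=Z_{i-1}Z_{i-2}\cdots$. Let $T_{\max}$ be the largest power of two not exceeding $\sqrt{n/\ln n}$.

a) *Sort.* Sort the $2n$ rows $(U_i,X_i)$ and $(U_i',Z_i)$, $1\le i\le n$, by the first $L$ symbols of their contexts. Up to the treatment of ties and initial symbols, this is the joint BWT of [4].

b) *Segment.* For each power of two $T\le T_{\max}$, cut the list after the $\lfloor kn/T\rfloor$th row from $\boldsymbol z$, for $1\le k<T$. Let $N_k(a)$ and $N_k'(a)$ count the occurrences of $a$ from $\boldsymbol x$ and from $\boldsymbol z$ in segment $k$. Let $N_k$ and $N_k'$ be their totals.

c) *Select.* Let $\hat T$ be the largest such $T$ for which
$$\hat R_T=\sum_{k=1}^T\frac1{N_k}\le1,\tag{2}$$
where $1/0=\infty$. Note that $\hat R_1=1/n$ and that $\hat R_T$ is nondecreasing in $T$.

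d) *Average.* Output $\hat D=\hat D_{\hat T}$, where
$$\hat D_T=\frac1n\sum_{k,a}N_k'(a)\ln\frac{\hat q_k(a)}{\hat p_k(a)},\qquad\hat q_k(a)=\frac{N_k'(a)}{N_k'},\quad\hat p_k(a)=\frac{N_k(a)+1}{N_k+|\chi|}.$$

### C. The Rate

The following function measures how rarely $p$ visits intervals that matter under $q$:
$$\Phi(t)=\sup\Big\{\sum_k\frac1{\mu(I_k)}:\ I_k\text{ disjoint intervals with }\nu(I_k)\ge t\Big\}.$$
It is nonincreasing and vanishes for $t>1$. Define
$$\rho_n=\inf\{t>0:\Phi(t)\le n\},\qquad r_n=r_n(p,q)=\max\Big\{\rho_n,\sqrt{\tfrac{\ln n}{n}}\Big\}.$$

Replacing each $I_k$ by the intervals $aI_k$, $a\in\chi$, and using (1) and Cauchy–Schwarz gives
$$\Phi(\delta t)\ge4\Phi(t).\tag{3}$$
If $t>2\xi^\ell$, an interval of $\nu$-mass at least $t$ contains a cylinder of depth $\ell$, so $\Phi(t)\le\delta^{-\ell}/t$. Hence $r_n\to0$ uniformly over $p,q\in\mathcal M(\delta,V)$.

## III. Performance Analysis

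Throughout this section $p,q\in\mathcal M(\delta,V)$, and all limits are uniform over such pairs.

### A. Counts in Intervals

Let $N(I)=|\{1\le i\le n:U_i\in I\}|$. The first two lemmas are proved in the Appendices.

*Lemma 1:* There is $\vartheta<1$, depending only on $|\chi|,\delta,V$, such that the following hold for every $f$ of bounded variation and every interval $I$ with $m=n\mu(I)>0$.

(a) $|E[f(U_{i+k})\mid U_i]-\mu(f)|\le Cv(f)\vartheta^k$ for $k\ge0$.

(b) $\operatorname{Var}\sum_{i=1}^nf(U_i)\le Cn\,v(f)\,\mu(|f|)$.

(c) $\Pr\{N(I)\le m/2\}\le2e^{-cm}$, and for $1\le b\le|\chi|$,
$$E\left|\ln\frac{N(I)+b}{m}-\frac{N(I)-m}{m}\right|\le\frac Cm.$$

*Lemma 2:* With probability tending to one, the $2n$ contexts have distinct prefixes of length $L_0=\lceil3\ln n/\ln(1/\xi)\rceil$, and simultaneously for all intervals $I$ and symbols $a$,
$$\Big|\sum_{i:U_i\in I}\big(\mathbf 1\{X_i=a\}-p(a|U_i)\big)\Big|\le C\sqrt{N(I)\ln n}.\tag{4}$$
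The same bound holds for $\boldsymbol z$.

Since $L\ge L_0$ for large $n$, we may analyze the estimator as if it sorted the infinite contexts. The segments are then intervals $I_1,\dots,I_T$ determined by $\boldsymbol z$ and its past, and so are independent of $\boldsymbol x$. Conditioning on $\boldsymbol z$ will include its past. Put
$$m_k=n\mu(I_k),\qquad R_T=\sum_k1/m_k.$$

*Lemma 3:* On an event determined by $\boldsymbol z$ whose probability tends to one, the following hold for all powers of two $T\le T_{\max}$:
$$\Phi(5/T)\le nR_T\le\Phi(1/(2T)),\tag{5}$$
$$\Pr\{\hat R_T\le1\mid\boldsymbol z\}\le1/R_T,\qquad\Pr\{\hat R_T>1\mid\boldsymbol z\}\le CR_T.\tag{6}$$

*Proof:* Partition the contexts into $G=16T_{\max}$ intervals of $\nu$-mass $1/G$, called cells. By Lemma 1(b) and Chebyshev's inequality, with probability $1-O(G^2/n)\to1$ every cell holds between $\frac78n/G$ and $\frac98n/G$ rows from $\boldsymbol z$.

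A segment at level $T_{\max}$ holds $(16+o(1))n/G$ such rows. It therefore contains at least 13 cells and meets at most 20. Coarser segments are unions of these, so at every level
$$1/(2T)\le\nu(I_k)\le2/T.$$
This gives the upper bound in (5). An interval of mass at least $5/T$ meets three segments and so contains one, which gives the lower bound.

By Cauchy–Schwarz, $\hat R_T\le1$ implies $\sum_kN_k/m_k^2\ge R_T^2$. This sum has conditional mean $R_T$, so Markov's inequality gives the first part of (6). For the second, we may assume $R_T\le1/2$. Then $\hat R_T>1$ forces $N_k<m_k/2$ for some $k$. By Lemma 1(b), this has probability at most $\sum_kC/m_k$. □

### B. Error of the Estimator

Let $p_k(a)=\mu(aI_k)/\mu(I_k)$, the average of $p(a|\cdot)$ over $I_k$. Write $\hat D_T=A_T-F_T$, where
$$A_T=\frac1n\sum_{k,a}N_k'(a)\ln\frac{\hat q_k(a)}{p_k(a)},\qquad F_T=\frac1n\sum_{k,a}N_k'(a)\ln\frac{\hat p_k(a)}{p_k(a)}.$$

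*Lemma 4:* On the event of Lemma 3,
$$E[\,|F_T|\mid\boldsymbol z]\le C(1+R_T)/T.$$
There is a random variable $B_n$ with $EB_n^2\le C/n$ such that, on the events of Lemmas 2 and 3, for all powers of two $T\le T_{\max}$,
$$|A_T-D(q\|p)|\le C/T+|B_n|.$$

*Proof:* The count $N_k(a)$ is the number of $i\le n$ with $U_{i+1}\in aI_k$. Applying Lemma 1(c) to $aI_k$ and to $I_k$ gives
$$\ln\frac{\hat p_k(a)}{p_k(a)}=\frac{N_k(a)-p_k(a)N_k}{m_kp_k(a)}+e_{k,a},\qquad E[\,|e_{k,a}|\mid\boldsymbol z]\le\frac C{m_k}.$$
Since $N_k'/n\le2/T$, the remainders contribute at most $CR_T/T$.

The numerator is the martingale sum in (4) for $I_k$, plus a term of size at most $N_k\operatorname{osc}_{I_k}p$. Its coefficient in $F_T$ lies in $[0,2/(\delta Tm_k)]$. The oscillation terms thus contribute at most $2|\chi|V/(\delta T)$ in expectation. The martingale sums combine into a single martingale, whose increment at a visit to $I_k$ is at most $2/(\delta Tm_k)$ in size. Its second moment is at most
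$$\sum_km_k\frac4{(\delta Tm_k)^2}=\frac{4R_T}{\delta^2T^2}.$$
This proves the first claim.

Let $q_k$ be the average of $q(\cdot|U_i')$ over the rows from $\boldsymbol z$ in segment $k$. Bounding divergence by chi-square distance and using (4) gives $D(\hat q_k\|q_k)\le C\ln n/N_k'$. Replacing $\hat q_k$ by $q_k$ in $A_T$ therefore changes it by at most $CT\ln n/n\le C/T$.

Next replace $q_k$ and $p_k$, in each row, by the laws at that row's own context. This changes the sum by at most
$$\frac2{\delta T}\sum_k(\operatorname{osc}_{I_k}p+\operatorname{osc}_{I_k}q)\le\frac{4V}{\delta T}.$$
What remains is $n^{-1}\sum_ig(U_{i+1}')$, where $g(a\omega)=\ln(q(a|\omega)/p(a|\omega))$. Its mean is $D(q\|p)$. Since $|g|\le C$ and $v(g)\le C$, Lemma 1(b) bounds its variance by $C/n$. Let $B_n$ be its deviation from the mean. □

*Theorem 1:* For every $\epsilon>0$ there are $K$ and $n_0$, depending only on $\epsilon,|\chi|,\delta,V$, with the following property. If $p,q\in\mathcal M(\delta,V)$, the realizations are independent, and $n\ge n_0$, then with probability at least $1-\epsilon$,
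$$|\hat D-D(q\|p)|\le Kr_n\qquad\text{and}\qquad r_n/K\le1/\hat T\le Kr_n.$$

*Proof:* Condition on $\boldsymbol z$ in the event of Lemma 3, and fix a positive integer $j$. Let $T_-$ be the largest power of two below $\delta^j/(2r_n)$. It exists for large $n$ and is at most $T_{\max}$. By (3) and (5), $R_{T_-}\le4^{-j}$. By (6), $\hat T\ge T_-$ except with probability $C4^{-j}$.

Let $T_+$ be the smallest power of two above $5/(\delta^jr_n)$. If $T_+>T_{\max}$, then $\hat T<T_+$. Otherwise $r_n>5/T_{\max}$, so $r_n=\rho_n$. Then (3) and (5) give $R_{T_+}\ge4^j$. By (6) and the monotonicity of $\hat R_T$, we have $\hat T<T_+$ except with probability $4^{-j}$.

Choose $j$ so that these two probabilities total at most $\epsilon/4$. The number of powers of two in $[T_-,T_+)$ is bounded by some $J=J(j,\delta)$. Consider each such $T\le T_{\max}$.

- If $R_T>4J/\epsilon$, then (6) shows that $\hat T=T$ has probability at most $\epsilon/(4J)$.
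- Otherwise, Lemma 4 and Markov's inequality show that $|F_T|>K'/T$ has probability at most $\epsilon/(4J)$, for a suitable constant $K'$.

Finally, $|B_n|\le K'n^{-1/2}$ except with probability $\epsilon/4$, and the events of Lemmas 2 and 3 fail with probability at most $\epsilon/4$ for large $n$. Outside these exceptions, $\hat T\asymp1/r_n$ and Lemma 4 gives the error bound. □

Thus $\hat D\pm K^2/\hat T$ is a confidence interval of level $1-\epsilon$ over the whole class, and its length has order $r_n$. Only its constant depends on $\delta$ and $V$.

When $p$ is uniform, $\ln|\chi|-A_T$ is a block-sorting entropy estimate computed from $\boldsymbol z$ alone. Taking $T=T_{\max}$ in Lemma 4 shows that entropy can be estimated with error $O_P(\sqrt{(\ln n)/n})$, uniformly over $\mathcal M(\delta,V)$.

## IV. Lower Bound and Exact Exponent

### A. A Lower Bound at Every Separated Pair

*Theorem 2:* Let $0<\epsilon<1/3$ and $d>0$. There are $c>0$ and $n_0$, depending only on $\epsilon,d,|\chi|,\delta,V$, with the following property. Suppose $p,q\in\mathcal M(\delta,V)$, $D(q\|p)\ge d$ and $n\ge n_0$. Then there is $p'\in\mathcal M((1-\epsilon)\delta,V+\epsilon)$ such that the laws of $X_{1-L}^n$ under $p$ and $p'$ are within $\epsilon$ in total variation, and
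$$D(q\|p)-D(q\|p')\ge c\,r_n(p,q).$$
Consequently, with independent realizations, and even if $q$ is known:

(a) Every estimator errs by at least $cr_n/2$ with probability at least $(1-\epsilon)/2$ at one of the pairs $(p,q)$, $(p',q)$.

(b) Every confidence interval of level $1-\epsilon$ over $\mathcal M((1-\epsilon)\delta,V+\epsilon)$ has length at least $cr_n$ with probability at least $1-3\epsilon$ at $(p,q)$ itself.

*Proof:* Constants in this proof may also depend on $d$ and $\epsilon$.

*Step 1: A cylinder on which the sources differ.* Put $\kappa=\delta d/2$, and choose $\ell$ with $2V\xi^\ell\le\kappa$. Since
$$D(q_\omega\|p_\omega)\le\sum_aq_\omega(a)\frac{q_\omega(a)-p_\omega(a)}{p_\omega(a)}\le\frac1\delta\max_a\big(q_\omega(a)-p_\omega(a)\big),$$
the $\nu$-average of the last maximum is at least $2\kappa$. Also,
$$\sum_{|s|=\ell}\nu[s]\,(\operatorname{osc}_{[s]}p+\operatorname{osc}_{[s]}q)\le2V\xi^\ell\le\kappa.$$
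Hence some word $s$ of length $\ell$ and some symbol $a$ satisfy
$$\min_{[s]}q(a|\cdot)\ge\bar p+\kappa,\qquad\text{where }\bar p=\max_{[s]}p(a|\cdot).\tag{7}$$

*Step 2: $r_n\le C\rho_n$.* The function $g=\mathbf 1_{[as]}-\bar p\,\mathbf 1_{[s]}$ has $\mu(g)\le0$ and $\nu(g)\ge\kappa\delta^\ell$. For large $h$, let $\mathcal E$ be the set of contexts for which the average of $g$ over the first $h-\ell$ shifts is at least $\kappa\delta^\ell/2$. It is a union of depth-$h$ cylinders. Lemma 1(b) gives $\mu(\mathcal E)\le C/h$ and $\nu(\mathcal E)\ge1/2$.

For a large integer $T$, take $h=\lfloor\log_{|\chi|}(T/4)\rfloor$ and partition the contexts into $T$ intervals of $\nu$-mass $1/T$. At least $T/2$ of them meet $\mathcal E$. At most $|\chi|^h\le T/4$ meet more than one depth-$h$ cylinder. So at least $T/4$ lie inside $\mathcal E$, and Cauchy–Schwarz gives
$$\Phi(1/T)\ge(T/4)^2/\mu(\mathcal E)\ge cT^2\ln T.$$
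This exceeds $n$ for $T=\lceil C\sqrt{n/\ln n}\rceil$. Thus $\rho_n\ge c\sqrt{(\ln n)/n}$.

*Step 3: The perturbation.* Since $\Phi(\rho_n/2)>n$, there are finitely many disjoint intervals $I_k$ with $\nu(I_k)\ge\rho_n/2$ and $\sum_k1/\mu(I_k)>n$. Let $J_k$ be the union of the cylinders of one sufficiently large depth that lie in $sI_k$. The $J_k$ are disjoint intervals, and (1) gives
$$\nu(J_k)\ge\delta^\ell\rho_n/4,\qquad\Lambda:=\sum_k1/\mu(J_k)>n.$$
For a small constant $\eta>0$, define
$$f=\frac\eta\Lambda\sum_k\frac{\mathbf 1_{J_k}}{\mu(J_k)},\qquad p'(b|\omega)=(1-f(\omega))\,p(b|\omega)+f(\omega)\mathbf 1\{b=a\}.$$
The heights of $f$ on the intervals $J_k$ sum to $\eta$. Therefore
$$0\le f\le\eta,\qquad v(f)\le2\eta,\qquad\nu(f)\ge\frac{\eta\delta^\ell\rho_n}4,\qquad\mu(f^2)=\frac{\eta^2}\Lambda\le\frac{\eta^2}n.$$
The source $p'$ has finite memory and $v(p')\le v(p)+v(f)$. It belongs to the stated class if $\eta\le\epsilon/2$.

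Now use (7) and the inequality $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. If $\eta\le\kappa\delta^2/2$, then
$$\sum_bq(b|\omega)\ln\frac{p'(b|\omega)}{p(b|\omega)}\ge f(\omega)\Big(\frac{q(a|\omega)}{p(a|\omega)}-1\Big)-\frac{f(\omega)^2}{\delta^2}\ge\frac\kappa2f(\omega).$$
Integrating against $\nu$ and applying Step 2 gives the claimed gap.

*Step 4: Indistinguishability.* Draw $U_{-n}$ from $\mu$ and generate $X_{-n}^n$ using either $p$ or $p'$. The first process is stationary. The chi-square bound gives $D(p_\omega\|p'_\omega)\le4f(\omega)^2/\delta$. By the chain rule, the divergence between the two processes is at most
$$(2n+1)\,4\mu(f^2)/\delta\le12\eta^2/\delta.$$
Apply the coupling bound (10) of Appendix A to $\mathcal M(\delta/2,V+1)$. It shows that the second process agrees with a stationary $p'$-process from time $1-L$ onward, except with probability $O(e^{-cn})$. Pinsker's inequality now gives total variation at most $\epsilon$, for small $\eta$ and large $n$.

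Statement (a) follows because the two error probabilities of any test between $p$ and $p'$ sum to at least $1-\epsilon$. For (b), under $(p,q)$ the interval contains $D(q\|p)$ with probability at least $1-\epsilon$, and contains $D(q\|p')$ with probability at least $1-2\epsilon$. □

The law of $\hat T$ changes by at most $\epsilon$ between the two pairs. Theorem 1 therefore forces $r_n(p',q)\asymp r_n(p,q)$, so $\hat D$ attains the order in (a) at both.

### B. The Exponent for Fixed Markov Sources

Let $p$ and $q$ have order at most $k$, where $k\ge1$. Let $Q_y$ be the matrix indexed by $\chi^k$ whose nonzero entries are
$$Q_y(s,\ as_1\cdots s_{k-1})=\frac{q(a|s)^y}{p(a|s)}.$$

*Theorem 3:* Let $p\ne q$ be fixed finite-order Markov sources with positive transition probabilities. There is a unique $\sigma$ for which $Q_\sigma$ has spectral radius one. It satisfies $\sigma>2$, and $r_n\asymp n^{-1/\sigma}$, with constants depending on the pair.

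*Proof:* The matrix $Q_y$ is irreducible. Its spectral radius is continuous in $y$ and strictly decreases to zero. By Cauchy–Schwarz, each row sum of $Q_2$ is at least one, with strict inequality wherever $p(\cdot|s)\ne q(\cdot|s)$. So $Q_2$ has spectral radius greater than one, and $\sigma>2$ exists and is unique.

Let $h$ be a positive right eigenvector of $Q_\sigma$. The transition matrix $Q_\sigma(s,s')h(s')/h(s)$ defines a Markov source with context law $\pi$. The factors of $h$ telescope, so uniformly over all words $u$,
$$\pi[u]\asymp\nu[u]^\sigma/\mu[u].$$

For $0<t<1$, let $\mathcal P_t$ be the partition into maximal cylinders of $\nu$-mass less than $t$. Since $q$ has fixed order and positive transitions, $\nu[ub]\ge c\nu[u]$ for all words $u$ and symbols $b$. Each cell thus has mass in $[ct,t)$. An interval of mass at least $2t$ contains a cell. Consequently,
$$\Phi(2t)\le\sum_{[u]\in\mathcal P_t}\frac1{\mu[u]}\le\Phi(ct).\tag{8}$$
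The middle sum has order $t^{-\sigma}\sum\pi[u]=t^{-\sigma}$. Hence $\rho_n\asymp n^{-1/\sigma}$, which dominates $\sqrt{(\ln n)/n}$. □

For a fair coin $p$ and a coin $q$ with heads probability $\beta$, the equation is
$$\beta^\sigma+(1-\beta)^\sigma=1/2.\tag{9}$$
As $\beta$ ranges over $(1/2,1)$, $\sigma$ takes every value in $(2,\infty)$.

## V. Comparison With the Earlier Estimators

Constants in this section may depend on the fixed parameters of each example.

### A. Uniform Segmentation by $\boldsymbol x$

The block-sorting estimator of [4] is $\bar D=\bar S-\bar H$. For the cross term, each segment holds $w$ rows from $\boldsymbol x$, and
$$\bar S=-\frac1n\sum_{k,a}N_k'(a)\ln\frac{N_k(a)+\Delta}{w+|\chi|\Delta}$$
with a fixed $\Delta>0$. The term $\bar H$ is the average empirical entropy of segments holding $w$ rows from $\boldsymbol z$. Consistency is proved in [4] for $w=n^{1/2+\eta}$, $0<\eta<1/2$.

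*Theorem 4:* Let $p$ and $q$ be the binary chains that repeat their last symbol with probabilities $\alpha$ and $\beta$, respectively. Assume $1/2<\alpha<\beta<1$ and $\gamma=\ln\beta/\ln\alpha\le1/2$, and let the realizations be independent. Fix $\eta>0$, and let $n\to\infty$ with $w$ dividing $n$ and $n^{1/2+\eta}\le w=o(n)$. Then, for some $c>0$ and all large $n$,
$$\Pr\{\bar D-D(q\|p)\ge cn^{-\gamma/2}\}\ge1/3.$$
At the same pair, $\hat D$ has error $O_P(n^{-1/\sigma})$, where $1/\sigma>\gamma/(1+\gamma)>\gamma/2$.

Since $\gamma\to0$ as $\beta\to1$, no single positive exponent describes the convergence of $\bar D$, even at fixed first-order binary chains.

*Proof:* Work on the event of Lemma 2. The end markers used in [4] can misplace only $O(\ln n)$ rows. Ignoring these rows changes each count and rank by $O(\ln n)$, which is absorbed in the errors below.

Let $h=\sqrt n$ if $n/w$ is even, and $h=w$ if it is odd. The central limit theorem for $N([0])$ shows that, for small $c_0>0$ and large $n$,
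$$n/2-w/8\le N([0])\le n/2-2c_0\sqrt n$$
with probability at least $0.45$. On this event one segment is *mixed*. It contains at least $w/4$ rows from $\boldsymbol x$ in state 0 and at least $c_0h$ in state 1. Every other segment contains rows of a single state.

The cylinder $[10^j]$ is an initial part of $[1]$, and
$$\mu[10^j]=\tfrac12(1-\alpha)\alpha^{j-1},\qquad\nu[10^j]=\tfrac12(1-\beta)\beta^{j-1}.$$
Take the least $j$ with $n\mu[10^j]\le c_0h/100$. By Markov's inequality, $N([10^j])<c_0h/2$ except with probability $0.02$. In that case all rows with contexts in $[10^j]$ lie in the mixed segment. Since $\nu[10^j]\asymp(h/n)^\gamma$, Lemma 1(c) shows that at least $cn(h/n)^\gamma$ of them come from $\boldsymbol z$, with probability tending to one.

Let $\psi(y)=-\beta\ln y-(1-\beta)\ln(1-y)$. This function decreases on $(0,\beta)$, and the true cross entropy is $\psi(\alpha)$. Apply (4) to both realizations, for each state within each segment. Up to a total error $O(\sqrt{(\ln n)/w})$ in $\bar S$, each row from $\boldsymbol z$ is then charged $\psi(y)$. Here $y$ is the probability that the segment's average $p$-law assigns to repeating that row's state.

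Outside the mixed segment, $y=\alpha$. Inside it, $y\le\alpha$, and rows in state 1 have $y\le\alpha-(2\alpha-1)/4$. Therefore
$$\bar S\ge\psi(\alpha)+c(h/n)^\gamma-O\big(\sqrt{(\ln n)/w}\big).$$

To bound $\bar H$, code each of its segments with the $q$-law of that segment's majority state. Empirical entropy is at most the resulting cost. At most $w+O(\ln n)$ rows are coded with the wrong state. When $n/w$ is even there is a cut at $n/2$, so only $O_P(\sqrt n)$ are. Hence $\bar H\le H(q)+O_P(h/n)$.

Both error terms are negligible compared with $(h/n)^\gamma\ge n^{-\gamma/2}$, which proves the first claim.

For the second, $\sigma$ solves $\beta^\sigma/\alpha+(1-\beta)^\sigma/(1-\alpha)=1$. At the exponent $1+1/\gamma$, the first term equals $\beta$ and the second is less than $1-\beta$. Thus $\sigma<1+1/\gamma$, and Theorems 1 and 3 apply. □

### B. Frozen Context Tree Weighting

Take $\chi=\{-1,+1\}$ and write $N_s=N([s])$. Sums and products over $i\in s$ run over the times $i\le n$ with $U_i\in[s]$. We recall three facts from [4], [5].

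First, the Krichevsky–Trofimov probability at node $s$ is $2^{-N_s}K_s$, where
$$K_s=\int\prod_{i\in s}(1+yX_i)\,dJ(y)$$
and $J$ is the arcsine law on $(-1,1)$. At the root, this probability is at least $1/(2\sqrt n)$ times the likelihood under any memoryless source.

Second, the weighted probability is $2^{-N_s}W_s$. Here $W_s=K_s$ at the maximum depth, and elsewhere
$$W_s=\tfrac12K_s+\tfrac12W_{s+}W_{s-}.$$

Third, the frozen prediction at a context is the posterior mean of its transition probability under the CTW mixture. It is a convex combination in which the root's add-one-half estimate has weight at least $1-W_+W_-/K_\emptyset$.

The estimator is $\tilde D=\tilde S-\tilde H$. The two terms are the per-symbol log losses of $\boldsymbol z$ under the frozen models of $\boldsymbol x$ and of $\boldsymbol z$.

*Theorem 5:* Let $q$ be memoryless with $q(+1)=\beta\in(1/2,1)$. Put $\ell=\lceil\frac13\log_2(n\ln^2n)\rceil$ and $\theta=2^{-\ell}$, and let
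$$p_n(a|\omega)=(1+\theta a\omega_\ell)/2.$$
Then $p_n\in\mathcal M(1/4,1)$. With independent realizations and any CTW depth bound at least $\ell$, with probability tending to one,
$$\tilde D-D(q\|p_n)\ge c\,(n\ln^2n)^{-1/3}.$$
At the same pairs, $\hat D$ has error $O_P(n^{-1/\sigma})$, with $\sigma$ given by (9). In particular, $\sigma<3$ when $\beta(1-\beta)>1/6$, and $\sigma\to2$ as $\beta\to1/2$.

*Proof:* The law $p_n$ has $2^\ell-1$ jumps of size $\theta$, so it belongs to the stated class. Its context law $\mu_n$ satisfies $\mu_n[u]\ge2^{-|u|}(1-\theta)^{|u|}$. For $t\ge1/n$, the cells of $\mathcal P_t$ have depth $O(\ln n)$, so their $\mu_n$-masses are at least half their fair-coin masses. The first inequality in (8) gives $r_n(p_n,q)=O(n^{-1/\sigma})$. Theorem 1 proves the claim about $\hat D$.

A Taylor expansion gives
$$D(q\|p_n)=\ln2-H(q)-(2\beta-1)^2\theta+O(\theta^2).$$
It therefore suffices to show that $\tilde H\le H(q)+o_P(\theta)$ and $\tilde S=\ln2+o_P(\theta)$.

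*The entropy term.* By Jensen's inequality, $n\tilde H$ is at most the posterior mean of the negative log-likelihood of $\boldsymbol z$. That mean equals the CTW code length minus the divergence of the posterior from the prior. Hence
$$n\tilde H\le-\ln q(Z_1^n)+\ln(4\sqrt n),$$
and $\tilde H\le H(q)+O_P(n^{-1/2})$.

*A typical event for $\boldsymbol x$.* Under $p_n$, blocks of length $\ell$ are uniform. Let $\mathcal G$ be the event that (4) holds for $\boldsymbol x$ and
$$\sum_{|u|=\ell}(N_u-n\theta)^2\le n\ln n.$$
Lemmas 1(b) and 2 give $\Pr(\mathcal G)\to1$.

Put $m_s=n2^{-|s|}$. On $\mathcal G$, we have $N_s=(1+o(1))m_s$ uniformly for $|s|\le\ell$. For $|s|<\ell$, Cauchy–Schwarz over the length-$\ell$ extensions $u$ of $s$ gives
$$\Big|\sum_{i\in s}X_{i-\ell}\Big|=\Big|\sum_uu_\ell(N_u-n\theta)\Big|\le\sqrt{m_s\ln n/\theta}.$$
Combining this with (4), and using $\theta^3n\le1/\ln^2n$ when $|s|=\ell$, we obtain
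$$\Big|\sum_{i\in s}X_i\Big|\le C\sqrt{m_s\ln n}\qquad(|s|\le\ell).$$

*Nodes of depth less than $\ell$.* The posterior law of $y$ in the integral $K_s$ has mean $\sum_{i\in s}X_i/(N_s+1)$ and variance at most $1/N_s$. On $\mathcal G$, at least half its mass therefore lies in $|y|\le y_s:=C\sqrt{\ln n/m_s}$. This range has $J$-mass $O(y_s)$. Let $J_s$ be $J$ conditioned on it, and define
$$M_s=\int\prod_{i\in s}\frac{1+yX_i}{1+y\theta X_{i-\ell}}\,dJ_s(y).$$
On $\mathcal G$, the product of the denominators is at most $\exp(C\sqrt\theta\ln n)\le2$. Hence
$$K_s\le e_{|s|}M_s,\qquad e_j=C\sqrt{2^j\ln n/n}.$$

*Nodes of depth $\ell$.* Define the likelihood ratio
$$M_s=W_s\Big/\prod_{i\in s}(1+\theta s_\ell X_i).$$
On $\mathcal G$, its denominator is at most $\exp(C\sqrt{\theta^3n\ln n})\le5/4$ for large $n$. Hence $W_s\le\frac54M_s$.

*The recursion.* Each $M_s$ is the final value of a nonnegative martingale that starts at one and changes only when $U_i\in[s]$. A product of such variables over disjoint cylinders therefore has mean one. Expanding the recursion for $W_+W_-$ down to depth $\ell$ yields
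$$E[W_+W_-\mathbf 1_{\mathcal G}]\le a_1^2,\qquad\text{where }a_\ell=\tfrac54,\quad a_j=\tfrac12(e_j+a_{j+1}^2).$$
Since $e_j\le e_\ell=n^{-1/3+o(1)}$, we have $a_j\le1$ for all $j<\ell$. Thus $a_j\le(e_\ell+a_{j+1})/2$ for $j\le\ell-2$. It follows that $a_2\le e_\ell+8\theta$, and then $a_1\le e_1$ for large $n$.

So $W_+W_-=O_P(\ln n/n)$, while $K_\emptyset\ge1/(2\sqrt n)$. On $\mathcal G$ the root's estimate is $1/2+O(\sqrt{(\ln n)/n})$. All frozen predictions therefore equal $1/2+O_P(\ln n/\sqrt n)$, uniformly in the context. This gives $\tilde S=\ln2+o_P(\theta)$. □

## Appendix A

Exponential mixing for weights of bounded variation is classical [15]. We need constants that are uniform over the class, and obtain them by a coupling in the manner of [16].

*Proof of Lemma 1:* Start two copies of the source from arbitrary contexts, and couple each pair of new symbols maximally. At each step, both copies emit a given symbol with probability in $[\delta,\xi]$. Let $\tau$ be the first step at which they disagree. Then
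$$\Pr\{\tau=j+1\}\le\xi^j\sum_{|u|=j}\operatorname{osc}_{[u]}p\le V\xi^j.$$

Choose $h\ge1$ with $|\chi|^h\ge1+V/\delta$. For each word $u$ of length $h$, both contexts lie in $[u]$ after $h$ steps with probability at least $\delta^h$. Given this, a later disagreement has probability at most
$$e(u)=\sum_{j\ge0}\xi^j\sum_{|s|=j}\operatorname{osc}_{[su]}p.$$
Since $\sum_ue(u)\le V/\delta$, we get $\Pr\{\tau=\infty\}\ge\delta^h(|\chi|^h-V/\delta)\ge\delta^h$.

Both bounds are uniform in the starting contexts. So there is $\lambda>1$, depending only on $|\chi|,\delta,V$, with $E[\lambda^\tau;\tau<\infty]\le1-\delta^h/2$. Let $\tau^*$ be the time of the last disagreement, or zero if there is none. Restarting at each disagreement and summing a geometric series gives
$$E\lambda^{\tau^*}\le2\delta^{-h}.\tag{10}$$

If $\tau^*\le k/2$, the two contexts after $k$ steps share a cylinder of depth $\lfloor k/2\rfloor$. The first copy lies in any given such cylinder with probability at most $\xi^{\lfloor k/2\rfloor}$. The expected absolute difference between the two values of $f$ is therefore at most
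$$v(f)\big(\Pr\{\tau^*>k/2\}+\xi^{\lfloor k/2\rfloor}\big).$$
Drawing the second starting context from $\mu$ proves (a).

By (a), $|\operatorname{Cov}(f(U_i),f(U_{i+k}))|\le C\mu(|f|)v(f)\vartheta^k$. Summing proves (b).

For (c), part (a) gives a constant $C_1\ge1$ with the following property. Given the first context of any block of $B$ consecutive times, the number $Y$ of visits to $I$ in the block has conditional mean within $C_1$ of $B\mu(I)$. Take $B=\lceil8C_1/\mu(I)\rceil$ and put $m_0=B\mu(I)$, so that $8C_1\le m_0\le8C_1+1$.

Conditionally, $EY\ge7m_0/8$. Conditioning on the earlier of each pair of visits gives $EY^2\le2(m_0+C_1)^2\le3m_0^2$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ now gives $Ee^{-Y/(12m_0)}\le e^{-1/16}$. Iterating over $\lfloor n/B\rfloor$ blocks,
$$\Pr\{N(I)\le m/2\}\le\exp\Big(\frac m{24m_0}-\frac{\lfloor m/m_0\rfloor}{16}\Big)\le2e^{-m/(48m_0)}.$$

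Finally, put $y=(N(I)+b)/m$. The absolute value in (c) is at most $b/m+(y-1-\ln y)$. On $\{y\ge1/2\}$, the second term is at most $\min\{(y-1)^2,y\}$. Its expectation is at most $C/m$, by (b) when $m\ge1$ and by $Ey=1+b/m$ when $m<1$. The event $\{y<1/2\}$ requires $m>2$ and has probability at most $2e^{-cm}$. On it the second term is at most $\ln m$, so it also contributes at most $C/m$. □

## Appendix B

*Proof of Lemma 2:* Two given contexts from the same realization agree on $L_0$ symbols with probability at most $\xi^{L_0}$, because each symbol of the later block must equal a symbol already generated. For contexts from different realizations, the same bound follows from independence. The probability of any agreement is thus at most $2n^2\xi^{L_0}\le2/n$.

When the prefixes are distinct, every interval selects the same rows as some interval that is a union of depth-$L_0$ cylinders. There are at most $|\chi|^{2L_0}=n^{O(1)}$ nonempty intervals of this kind. For each, the summands in (4), taken at successive visits, form a bounded martingale difference sequence. By Azuma's inequality, the sum over the first $j$ visits exceeds $C\sqrt{j\ln n}$ in absolute value with probability at most $2n^{-C^2/2}$. A union bound over intervals, symbols and $j\le n$ completes the proof. □
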